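# One Gabor Layer Is Worth Logarithmically Many Wavelet Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid scattering transform of Perlmutter, He, Iwen and Hirn turns a piecewise polynomial into a spike train and then applies a Gabor filter, where a classical scattering network would apply more wavelets. We ask how many wavelet layers are needed to do the work of this one Gabor layer. We compare architectures by the worst-case margin with which they separate binary spike trains of length $N$. For networks of $m$ smooth wavelet layers, with arbitrary scales, widths and nonexpansive nonlinearities, we show that the optimal margin is $N^{-N^{\Theta(1/m)}}$ when $3\le m\le c\log N$. A polynomial margin is attainable exactly when the depth is at least of order $\log N$. In contrast, a single Gabor layer with $L^p$ pooling has a polynomial margin for every integer $p\neq2$.

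## I. Introduction

Mallat's scattering transform [1] models a convolutional neural network as a cascade of wavelet convolutions and pointwise nonlinearities, followed by pooling. Since its filters are fixed in advance, it is a setting in which choices of architecture can be compared by proof.

Perlmutter, He, Iwen and Hirn [2] proposed one such choice. Their first layer uses a wavelet and max pooling to replace a piecewise polynomial by a train $x$ of positive spikes, one for each knot. Their second layer, which builds on [3], abandons wavelets. Up to normalization, it computes

$$
s^{-1}\|g_{s,\xi}\star x\|_p,\qquad g_{s,\xi}(t)=w(t/s)e^{i\xi t}, \tag{1}
$$

where the scale $s$ and the frequency $\xi$ vary independently. They analyze the recovery of $x$ from (1) when its pairwise distances are distinct. This does not tell us whether anything was gained by leaving wavelets behind. How many further wavelet layers would have done as well?

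We answer this question for the simplest outputs of the first layer, those that come from staircases with equal steps. For $N\ge2$, let $\mathcal X_N$ be the set of trains

$$
x=\sum_{n\in V}\delta_n,\qquad \emptyset\ne V\subseteq\{0,\dots,N-1\}.
$$

Distances may repeat. Two trains are *equivalent* if they differ by a translation and possibly a reflection. The *margin* of a family $\mathcal F$ of measurements is

$$
\min_{x,\tilde x\in\mathcal X_N\ \text{inequivalent}}\ \sup_{F\in\mathcal F}|F(x)-F(\tilde x)|.
$$

It is the precision to which the measurements must be known in order to identify every train.

Fix $1\le p<\infty$, $K\ge1$ and $\gamma>1$. Throughout, $c$ and $C$ denote positive constants depending only on these parameters. A *wavelet layer* is a map

$$
z\mapsto\rho(\psi_s\star z),\qquad \psi_s(t)=s^{-1}\psi(t/s),\quad s\ge1,
$$

where $\rho$ acts pointwise, is 1-Lipschitz and satisfies $\rho(0)=0$, and where $\psi$ is smooth, is supported in $[-1,1]$, and obeys the Gevrey bounds

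$$
\|\psi^{(k)}(t)\|\le K^{k+1}(k!)^\gamma,\qquad k\ge0. \tag{2}
$$

Signals may take values in any Banach space, with $\psi$ operator valued, so the number of channels is unrestricted. We do not require $\psi$ to have mean zero. A *wavelet network* $\mathcal N$ of depth $m$ is a composition of $m$ such layers, each with its own $\psi$, $s$ and $\rho$. Every path of a scattering transform whose mother wavelet is of this kind is a wavelet network.

Let $\mu_m(N)$ be the margin of the family of all measurements $x\mapsto\|\mathcal Nx\|_p$, where $\mathcal N$ has depth at most $m$. Thus the network may be designed for the pair that it has to separate. Our first result shows that even this freedom is of little use at small depth.

**Theorem 1.** *If $1\le m\le c\log N$, then $\mu_m(N)\le N^{-N^{c/m}}$.*

The next result shows that this dependence on depth is correct.

**Theorem 2.** *If $m\ge3$, then $\mu_m(N)\ge N^{-CN^{C/m}}$.*

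Finally, we consider the Gabor layer, with both of the windows pictured in [2].

**Theorem 3.** *Let $p\ne2$. Assume either that $w=1_{[0,1]}$ and $p$ is an integer, or that $w(t)=e^{-t^2/2}$. Then the measurements (1), with $s\ge1$ and $\xi\in\mathbb R$, have margin at least $N^{-C}$.*

By Theorems 1 and 2, wavelet networks of depth $m(N)$ have a polynomial margin if and only if

$$
\liminf_{N\to\infty}\frac{m(N)}{\log N}>0.
$$

By Theorem 3, one Gabor layer suffices. The exponent $p=2$ must be excluded, since (1) then depends only on $|\hat x|$ and cannot separate $\{0,1,4,10,12,17\}$ from $\{0,1,8,11,13,17\}$.

Logarithmic depth has appeared before in the study of how energy moves through a wavelet scattering network [4], [5], [6]. Those results concern the energy of one signal, and do not bound the distance between the coefficients of two signals. The separation capacity studied in [7] counts realizable dichotomies and does not involve precision. The closest phenomenon that we know of is the instability of phase retrieval from wavelet moduli [8], [9]. That is a loss caused by a particular nonlinearity, whereas Theorem 1 allows all nonexpansive ones and Theorem 2 shows that depth repairs the loss. We are not aware of an earlier tradeoff of this kind between depth and margin, or of a polynomial margin for (1).

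The proofs adapt several ideas from combinatorics. Theorem 1 iterates a Prouhet–Tarry–Escott substitution, in the spirit of lower bounds for reconstructing a word from its subsequences [10]. Theorem 2 uses a robust form of Robson's observation that the two one-letter extensions of a binary word cannot both have a short period [11]. For the indicator window, Theorem 3 compares trains from the ends inward, as in backtracking for the turnpike problem [12], and uses the classical device of multiplying a sum of square roots by its conjugates.

## II. Moments, Operations and Expansions

This section collects four lemmas. Their proofs are given in Section VI. The first is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem.

**Lemma 1.** *Let $J\ge4$ and $n=J^3$. There are distinct sets $S,\tilde S\subseteq\{-n,\dots,n\}$, both symmetric and both containing $0$, such that $\sum_{k\in S}k^j=\sum_{k\in\tilde S}k^j$ for $0\le j<J$.*

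To build networks, fix a smooth $\phi\ge0$ supported in $[0,1]$, with $\int\phi=1$, with $\phi\ge1/2$ on $[1/4,3/4]$, and with

$$
|\phi^{(k)}|\le K_0^{k+1}(k!)^{(1+\gamma)/2}
$$

for some $K_0\ge1$. Mollifying a multiple of $1_{[1/8,7/8]}$ with a narrow Gevrey bump gives such a function. Put $C_0=\|\phi'\|_1\ge2$. If $0\le z\le1$, then $\phi_r\star z$ is $(C_0/r)$-Lipschitz.

Let $M\ge1$ and $(M+1)r\ge1$. An *operation of type $(r,M,\lambda)$* sends an $\mathbb R^d$-valued signal $z$ to

$$
t\mapsto\Theta\big((\phi_r\star z)(t-\cdot)|_{[0,Mr]}\big),
$$

where $\Theta:C([0,Mr];\mathbb R^d)\to\mathbb R^{d'}$ is $\lambda$-Lipschitz for the supremum norms and $\Theta(0)=0$. In words, an operation smooths at scale $r$ and then inspects the last $Mr$ units of time.

**Lemma 2.** *For every operation $\mathcal O$ of type $(r,M,\lambda)$ and every $\alpha>0$, there is a wavelet layer that maps $\alpha z$ to $\alpha\beta\lambda^{-1}\mathcal Oz$ for all $z$, where $\beta\ge\exp(-CM^C)$.*

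The remaining lemmas concern the two Gabor windows. If the first and last spikes of a train are at $0$ and $D\ge2$, we write

$$
P(\zeta)=\sum_{n\in V}\zeta^n=1+A(\zeta)+\zeta^D,\qquad G=|1+A|^p+|A+\zeta^D|^p-|A|^p. \tag{3}
$$

**Lemma 3.** *Let $p\ne2$ be an integer. Suppose that $x,\tilde x\in\mathcal X_N$ are inequivalent, that both have the form (3) with the same $D$, and that $|P|=|\tilde P|$ on the unit circle. Then $|G-\tilde G|\ge(6N^p)^{-63}$ at some point of the unit circle.*

**Lemma 4.** *Let $w(t)=e^{-t^2/2}$. Let $(\nu_n)_{|n|\le N}$ be complex numbers with sum one, and put $H=N\sum|\nu_n|$ and $\hat\nu(\omega)=\sum\nu_ne^{-i\omega n}$. Write $(\log\hat\nu)^{(j)}(0)=\lambda_j+i\theta_j$. Then, for $0<\varepsilon\le1/H$,*

$$
\int\Big|\sum_n\nu_nw(t-\varepsilon n)\Big|^pdt=Q(\varepsilon,\lambda_1,\dots,\lambda_4)+\frac{2-p}{4}\|w\|_p^p\,\theta_2^2\,\varepsilon^4+O\big((\varepsilon H)^5\big),
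$$

*where the polynomial $Q$ and the implied constant depend only on $p$.*

## III. The Proof of Theorem 1

We first prove a version with explicit parameters. The two trains will have structure at $3m$ nested scales. A network of depth $m$ has to skip some of these scales, and each skip costs a large factor.

**Theorem 4.** *Let $J\ge4$ and $\Lambda\ge9KJ^{\gamma+2}$ be integers, and let $N\ge\Lambda^{3m}$. There are inequivalent $x,\tilde x\in\mathcal X_N$ such that every wavelet network of depth at most $m$ satisfies*

$$
\big|\,\|\mathcal Nx\|_p-\|\mathcal N\tilde x\|_p\,\big|\le\Lambda^{-m(J-4)}.
$$

*Proof.* Take $n,S,\tilde S$ from Lemma 1. Put $x_0=\delta_0$, $\tilde x_0=0$ and

$$
x_{i+1}=\sum_{k\in S}\delta_{k\Lambda^i}\star x_i+\sum_{|k|\le n,\ k\notin S}\delta_{k\Lambda^i}\star\tilde x_i .
$$

Define $\tilde x_{i+1}$ by the same formula with $\tilde S$ in place of $S$. Then

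$$
x_{i+1}-\tilde x_{i+1}=\pi_i\star(x_i-\tilde x_i),\qquad \pi_i=\sum_{k\in S}\delta_{k\Lambda^i}-\sum_{k\in\tilde S}\delta_{k\Lambda^i}.
$$

The measure $\pi_i$ is nonzero, has total variation at most $2n$, and annihilates polynomials of degree less than $J$.

Since $\Lambda\ge8n+1$, induction shows that $x_i$ and $\tilde x_i$ have unit amplitudes and are supported in $[-\Lambda^i/8,\Lambda^i/8]$. For $i\ge1$ they are nonzero, even and distinct, and hence inequivalent. Put $I=3m$. After a translation, $x_I$ and $\tilde x_I$ lie in $\mathcal X_N$, and they will be our pair.

Consider a network with scales $s_1,\dots,s_{m'}$, where $m'\le m$. Let $\mathcal N_j$ consist of its first $j$ layers, with $\mathcal N_0$ the identity, and put $R_j=s_1+\dots+s_j$. The map $\mathcal N_j$ commutes with translations and sends $0$ to $0$. Its output at $t$ depends only on the input in $[t-R_j,t+R_j]$.

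If $4R_j\le\Lambda^i$, then this interval meets at most one of the blocks in the definition of $x_{i+1}$. So $\mathcal N_j$ acts on each block separately, and the resulting outputs have disjoint supports. In particular,

$$
\mathcal N_jx_{i+1}-\mathcal N_j\tilde x_{i+1}=\pi_i\star(\mathcal N_jx_i-\mathcal N_j\tilde x_i)\qquad\text{if }4R_j\le\Lambda^i. \tag{4}
$$

Let $i_j$ be the least $i\ge0$ with $4R_j\le\Lambda^i$, replaced by $I$ if it exceeds $I$. If $i_{m'}<I$, then the whole network acts separately on the top-level blocks. Since $|S|=|\tilde S|$, the two output norms are then equal. We may therefore assume that $i_{m'}=I$.

Put $d_j=i_j-i_{j-1}$ and $D_j=\mathcal N_jx_{i_j}-\mathcal N_j\tilde x_{i_j}$, so that $D_0=\delta_0$ and $\sum d_j=I$. Let $\psi_s$ be the filter of layer $j$. By (4) and the Lipschitz property of $\rho$,

$$
\|D_j(t)\|\le\|(h_j\star D_{j-1})(t)\|,\qquad h_j=\psi_s\star\pi_{i_{j-1}}\star\dots\star\pi_{i_j-1}, \tag{5}
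$$

where $h_j=\psi_s$ if $d_j=0$. We claim that, for every $q\ge1$,

$$
\|h_j\|_q\le2K(2n)^{d_j}\Lambda^{J(2-d_j)}. \tag{6}
$$

Since $s\ge1$, (2) gives $\|\psi_s^{(k)}\|_q\le2K^{k+1}(k!)^\gamma s^{-k}$. The case $k=0$ proves (6) when $d_j\le2$.

Suppose that $d_j\ge3$, and put $i=i_{j-1}$. We have $4R_j>\Lambda^{i_j-1}$ and $4R_{j-1}\le\Lambda^i$, so $s\ge\Lambda^{i_j-1}/8$. Taylor's formula and the vanishing moments of $\pi_i$ give

$$
\|\psi_s\star\pi_i\|_q\le2n\,\frac{(n\Lambda^i)^J}{J!}\|\psi_s^{(J)}\|_q\le4nK\big(8nKJ^{\gamma-1}\Lambda^{1-d_j}\big)^J\le4nK\Lambda^{J(2-d_j)}.
$$

Each of the other measures in $h_j$ contributes a factor of at most $2n$. This proves (6).

Now apply Young's inequality to (5), using $q=p$ for $j=1$ and $q=1$ afterwards. Since $2K\le\Lambda$ and $2n\le\Lambda$,

$$
\|\mathcal Nx_I-\mathcal N\tilde x_I\|_p\le(2K)^m(2n)^I\Lambda^{J(2m-I)}\le\Lambda^{-m(J-4)}. \qquad\blacksquare
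$$

*The proof of Theorem 1.* Take $\Lambda=\lfloor N^{1/(3m)}\rfloor$ and $J=\lfloor(\Lambda/(9K))^{1/(\gamma+2)}\rfloor$. Once $N^{1/m}$ exceeds a suitable constant, we have $\Lambda^m\ge N^{1/4}$ and $(J-4)/4\ge N^{c/m}$. Theorem 4 gives the result. ∎

*Remark.* The same obstruction applies to Morlet wavelets. These are not compactly supported, but they satisfy (2) with an extra factor $e^{-|t|}$. Multiply such a filter by $\chi(t/R)$, where $\chi$ is a Gevrey cutoff supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The result is the dilation by $R$ of a filter satisfying (2) with $CR$ in place of $K$. By Young's inequality, this truncation changes the network's output by at most $C^mNe^{-R/2}$ in $L^p$. Apply Theorem 4 with $\Lambda$ as above, $R=\Lambda^{1/2}$, and $J$ a small multiple of $\Lambda^{1/(2\gamma+4)}$. For each fixed $m$ and all large $N$, the margin is at most $\exp(-N^{c/m})$. For the Gaussian window, the advantage in Theorem 3 therefore comes from decoupling frequency and scale.

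## IV. The Proof of Theorem 2

We will carry the first difference between two trains from fine scales to coarse ones, encoded as the delay between two rising edges.

Let $0<\sigma\le r$. A pair of continuous functions $z,\tilde z:\mathbb R\to[0,1]$ is *$(r,\sigma)$-split* if

- (a) $z=\tilde z$ on $(-\infty,0]$, and both vanish on $[-4r,0]$;
- (b) $z=1$ on $[r,3r]$;
- (c) $\tilde z(t)\le z(t-\sigma)$ for $0\le t\le3r$.

For such a pair, put $u=\phi_r\star z$ and $\tilde u=\phi_r\star\tilde z$. These functions agree on $(-\infty,0]$ and vanish on $[-3r,0]$. Moreover, $u=1$ on $[2r,3r]$, and $\tilde u(t)\le u(t-\sigma)$ on $[0,3r]$. Hence $\int_0^{3r}(u-\tilde u)\ge\sigma$, and there is a $t_1\in[0,3r]$ with

$$
u(t_1)-\tilde u(t_1)\ge\frac{\sigma}{3r}. \tag{7}
$$

The following preliminary result increases the scale by a factor $L$. Its Lipschitz constant can be large, but only if the delay increases in proportion. The costs of successive steps will therefore telescope.

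**Theorem 5.** *Let $L\ge3$ and let $(z,\tilde z)$ be $(r,\sigma)$-split, with $r\ge1/8$. There are $\sigma'\ge\sigma$ and an operation of type $(r,12L,15C_0L\sigma'/\sigma)$ whose two outputs, in some order, are $(Lr,\sigma')$-split.*

*Proof.* Put $R=Lr$, and let $\mathcal Mv(t)=\max_{[t-3R,t]}v$. We distinguish two cases according to the common past.

**Case 1: $u\le1/2$ on $[-7R,0]$.** Use the 2-Lipschitz operation

$$
Z=\mathcal M\big((2u-1)_+\big), \tag{8}
$$

and take $\sigma'=\sigma$. Property (a) holds at scale $R$. We have $Z=1$ on $[2r,3R]$, which gives (b), and also gives (c) for $3r\le t\le3R$. For $0\le t\le3r$,

$$
\tilde Z(t)=\max_{[0,t]}(2\tilde u-1)_+\le\max_{[-\sigma,t-\sigma]}(2u-1)_+\le Z(t-\sigma).
$$

**Case 2: $u(t_0)>1/2$ for some $t_0\in[-7R,-3r)$.** We use one of the two signals as a template. Put $\eta=\sigma/(45C_0R)$ and

$$
d(f,g,a)=\max_{-8R\le t\le3r}|f(t)-g(t-a)|.
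$$

We first claim that at least one $f\in\{u,\tilde u\}$ satisfies

$$
d(f,f,a)\ge\eta\qquad\text{for all }a\in[3r,8R]. \tag{9}
$$

Otherwise, $d(u,u,a)<\eta$ and $d(\tilde u,\tilde u,b)<\eta$ for some $a,b\in[3r,8R]$. The points $t_1-a$ and $t_1-b$ lie in $[-8R,0]$. Writing $\approx$ for an error less than $\eta$, we obtain

$$
\begin{aligned}
u(t_1)&\approx u(t_1-a)=\tilde u(t_1-a)\approx\tilde u(t_1-a-b)\\
&=u(t_1-a-b)\approx u(t_1-b)=\tilde u(t_1-b)\approx\tilde u(t_1).
\end{aligned}
$$

Since $4\eta<\sigma/(3r)$, this contradicts (7).

Fix $f$ satisfying (9), and let $g$ be the other function. We next claim that

$$
d(f,g,a)\ge\eta\qquad\text{for all }|a|\le3r. \tag{10}
$$

If this fails for some $a$, then $|u(t)-u(t-a)|<\eta$ whenever $t$ and $t-a$ lie in $[-7R,0]$. If $a\ne0$, at most $7R/|a|$ steps of length $|a|$ lead from $t_0$ into $[-3r,0]$, where $u$ vanishes. Thus $|a|\le14R\eta$, which is also true if $a=0$. Since $g$ is $(C_0/r)$-Lipschitz,

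$$
|f(t_1)-g(t_1)|<\eta+14C_0L\eta\le15C_0L\eta=\frac{\sigma}{3r}.
$$

This again contradicts (7).

For a smoothed input $h$, define

$$
v_h(t)=\big(1-d(f,h,3r-t)/\eta\big)_+ ,
$$

and let the output be $\mathcal Mv_h$. Its value at $t$ depends only on $h$ in $[t-12R,t]$. It is $(1/\eta)$-Lipschitz in $h$, and it vanishes when $h=0$ because $f(t_0)>\eta$.

The functions $v_f$ and $v_g$ agree on $(-\infty,0]$, and by (9) they vanish on $[-7R,0]$. We have $v_f(3r)=1$, while $v_g=0$ on $[0,6r]$ by (10). Therefore $\mathcal Mv_f=1$ on $[3r,3R]$ and $\mathcal Mv_g=0$ on $[0,6r]$. It follows that $(\mathcal Mv_f,\mathcal Mv_g)$ is $(R,\sigma')$-split with $\sigma'=3r$. Finally, $1/\eta=15C_0L\sigma'/\sigma$. ∎

*The proof of Theorem 2.* Let $x,\tilde x\in\mathcal X_N$ be inequivalent. Translate them so that their first spikes are at a common point $T\in[-N,-1]$ and their first difference is at $0$. We may assume that $x$ has the spike at $0$. The operation $x\mapsto\min\{\phi_{1/2}\star x,1\}$ has type $(1/2,1,1)$, and its outputs are $(1/8,1/8)$-split.

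A delay alone is invisible to global pooling, so we keep a reference edge in a second channel. Call a pair of $[0,1]$-valued functions *$r$-anchored* if they vanish on $(-\infty,T]$, agree on $(-\infty,T+3r]$, and equal one on $[T+r,T+3r]$. The outputs of our first operation are also $(1/8)$-anchored, so we copy them into two channels. The operation (8) maps an $r$-anchored pair to an $Lr$-anchored pair, since its outputs agree up to $T+3r$ and both equal one on $[T+2r,T+3Lr]$.

Put

$$
k=\min\{m-2,\lceil\log_3(8N)\rceil\},\qquad L=\max\{3,(8N)^{1/k}\}.
$$

Perform $k$ steps, each applying (8) to the first channel and Theorem 5 to the second. The result is $r$-anchored in the first channel and, after relabeling if necessary, $(r,\sigma)$-split in the second. Here $r=L^k/8\ge N$ and $\sigma\ge1/8$. The product of the Lipschitz constants is

$$
8\sigma(15C_0L)^k. \tag{11}
$$

Let $U=(h,u)$ and $\tilde U=(\tilde h,\tilde u)$ be these two outputs convolved with $\phi_r$. A step ending at scale $r'$ extends supports to the right by at most $13r'$. Summing a geometric series shows that $U$ and $\tilde U$ are supported in $[T,T+22r]$. Put $\eta=\sigma/(15C_0r)$ and

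$$
e(F,a)=\max_{|t-T|\le22r}\|U(t)-F(t-a)\|_\infty .
$$

We claim that $e(\tilde U,a)\ge\eta$ for every real $a$. Suppose otherwise. Since $h(T+2r)=1$, we have $\tilde h(T+2r-a)>0$, so $|a|\le20r$. Since $h=\tilde h$ up to $T+3r$, we also have $|h(t)-h(t-a)|<\eta$ whenever both arguments lie in $[T-22r,T+2r]$. If $a\ne0$, stepping left from $T+2r$ until we reach or pass $T$ gives $1<\eta(2r/|a|+1)$. Thus $|a|\le4r\eta$ in all cases. The second channel now gives

$$
|u(t_1)-\tilde u(t_1)|<\eta+4C_0\eta\le\frac{\sigma}{3r},
$$

contrary to (7).

Our last operation, of type $(r,44,1)$, sends a smoothed input $F$ to

$$
t\mapsto\big(\eta-e(F,T+22r-t)\big)_+ .
$$

This vanishes identically for $F=0$ and for $F=\tilde U$. For $F=U$, it is at least $\eta/2$ on an interval of length $\eta r/C_0\ge c$, so its $L^p$ norm is at least $c\sigma/r$.

By Lemma 2, we can implement these $k+2\le m$ operations by wavelet layers. The factor $\sigma$ cancels against (11), and the two coefficients differ by at least

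$$
c\,r^{-1}(15C_0L)^{-k}\exp(-CkL^C).
$$

Since $r=L^k/8$, $k\le C\log N$ and $L\le8N^{3/m}$, this is at least $N^{-CN^{C/m}}$. ∎

Finitely many channels suffice in this construction. Sampling each delay interval $[0,Mr]$ on a fine mesh, and interpolating linearly before applying $\Theta$, changes the two outputs arbitrarily little.

## V. The Proof of Theorem 3

*Proof.* Let $x,\tilde x\in\mathcal X_N$ be inequivalent, and translate both to begin at $0$. Put $f_\xi(s)=\|g_{s,\xi}\star x\|_p^p$. All the scales used below are at most $N^C$, and so are the corresponding norms. It therefore suffices to find a gap of $N^{-C}$ in either the norms or their $p$-th powers.

By Parseval's identity, a nonzero trigonometric polynomial with integer coefficients has modulus at least one somewhere. In particular, if $|\hat x|\not\equiv|\hat{\tilde x}|$, we may apply this to $|\hat x|^2-|\hat{\tilde x}|^2$ to find $\xi$ with

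$$
\max\{|\hat x(\xi)|,|\hat{\tilde x}(\xi)|\}\ge1,\qquad\big||\hat x(\xi)|-|\hat{\tilde x}(\xi)|\big|\ge\frac1{2N}. \tag{12}
$$

**The indicator window.** As in [2], we take differences in scale. For integer $s$ and $\zeta=e^{-i\xi}$,

$$
f_\xi(s)=\sum_{j\in\mathbb Z}\Big|\sum_{n\in V,\ j-s<n\le j}\zeta^n\Big|^p .
$$

Hence $f_\xi(N+1)-f_\xi(N)=|\hat x(\xi)|^p$. If (12) holds, this quantity differs between the two trains by at least $1/(2N)$.

Otherwise, the trains have the same autocorrelation, and hence the same diameter $D$. They are inequivalent, so $D\ge2$. Passing from scale $D-1$ to scale $D$ adds the windows $[0,D-1]$ and $[1,D]$ and removes the window $[1,D-1]$. Thus

$$
f_\xi(D)-f_\xi(D-1)=G(\zeta),
$$

and Lemma 3 gives the required gap.

**The Gaussian window.** A change of variables and Minkowski's inequality give

$$
\Big|s^{-1/p}\|g_{s,\xi}\star x\|_p-\|w\|_p|\hat x(\xi)|\Big|\le\sum_{n\in V}\|w(\cdot-n/s)-w\|_p\le\frac{CN^2}{s}.
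$$

If (12) holds, it suffices to take $s$ to be a large multiple of $N^3$.

Now suppose that $|\hat x|\equiv|\hat{\tilde x}|$. Write locally $\hat x=|\hat x|e^{i\theta}$, and put

$$
\Gamma=2\operatorname{Im}\big[(\hat x\hat x''-(\hat x')^2)\,\overline{\hat x}^{\,2}\big]=2|\hat x|^4\theta''.
$$

The trigonometric polynomial $i\Gamma$ has integer coefficients, and $|\Gamma|\le4N^4|\hat x|^2$.

If $\Gamma^2\equiv\tilde\Gamma^2$, then $\Gamma\equiv\pm\tilde\Gamma$ with a fixed sign. After a possible reflection, the two phases differ by an affine function on an interval. By analyticity, the trains are then equivalent, which we have excluded. Hence $|\Gamma^2-\tilde\Gamma^2|\ge1$ at some $\xi$. At this frequency,

$$
|\hat x(\xi)|\ge\frac1{2N^2},\qquad\big|\theta''(\xi)^2-\tilde\theta''(\xi)^2\big|\ge\frac1{4N^8}.
$$

Apply Lemma 4 with $\varepsilon=1/s$ and $\nu_n=1_V(n)e^{-i\xi n}/\hat x(\xi)$. Then $H\le2N^4$ and $\theta_2=\theta''(\xi)$. The numbers $\lambda_j=(\log|\hat x|)^{(j)}(\xi)$ are the same for both trains. Therefore

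$$
\frac{|f_\xi(s)-\tilde f_\xi(s)|}{s|\hat x(\xi)|^p}\ge cN^{-8}s^{-4}-CN^{20}s^{-5}.
$$

Taking $s$ to be a large multiple of $N^{28}$ completes the proof. ∎

## VI. Proofs of Auxiliary Lemmas

*The proof of Lemma 1.* The sum of $j$-th powers over a subset of $\{1,\dots,n\}$ takes at most $(n+1)^{j+1}$ values. For $J\ge4$ and $n=J^3$, we have $(n+1)^{J(J+1)/2}<2^n$. So two distinct subsets have the same power sums for $0\le j<J$. Adjoin to each its reflection and the point $0$. ∎

*The proof of Lemma 2.* Put $s=(M+1)r$. Define $\psi(t):\mathbb R^d\to C([0,Mr];\mathbb R^d)$ by

$$
(\psi(t)v)(\tau)=\beta(M+1)\,\phi\big((M+1)t-\tau/r\big)\,v .
$$

Then $\psi$ is supported in $[0,1]$, and $(\psi_s\star z)(t)=\beta(\phi_r\star z)(t-\cdot)$.

Put $Y=(M+1)K_0$ and $a=(\gamma-1)/2$. The exponential series shows that $Y^k\le(k!)^a\exp(aY^{1/a})$. Hence (2) holds with $\beta=Y^{-1}\exp(-aY^{1/a})$. The nonlinearity

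$$
\rho(f)=\alpha\beta\lambda^{-1}\Theta\big(f/(\alpha\beta)\big)
$$

is 1-Lipschitz, vanishes at $0$, and gives the stated output. ∎

*The proof of Lemma 3.* Put $q=p/2$, $B(\zeta)=\zeta^DA(1/\zeta)$ and

$$
X=(A+\zeta^D)(1+B),\qquad Y=(1+A)(B+\zeta^D),\qquad W=AB.
$$

On the unit circle, these equal $\zeta^D$ times $|A+\zeta^D|^2$, $|1+A|^2$ and $|A|^2$, respectively. For signs $\epsilon_X,\tilde\epsilon_X$, put $E_X=\epsilon_XX^q-\tilde\epsilon_X\tilde X^q$, and define $E_Y,E_W$ likewise. Call a term *matched* if its two signs agree. We claim that

$$
E_X+E_Y+E_W\ne0\qquad\text{for all small }\zeta>0, \tag{13}
$$

provided that $p$ is odd or that all three terms are matched.

We first deduce the lemma from this claim. If $p$ is even, then $\zeta^{qD}(G-\tilde G)$ agrees on the unit circle with an integer polynomial, which is nonzero by (13). So $|G-\tilde G|\ge1$ somewhere. If $p$ is odd, consider the product of the 64 sums $\pm y_1\pm\dots\pm y_6$. It is a homogeneous integer polynomial in $y_1^2,\dots,y_6^2$. Substituting $X^p,Y^p,W^p,\tilde X^p,\tilde Y^p,\tilde W^p$ for these squares gives an integer polynomial in $\zeta$, nonzero by (13). It has modulus at least one somewhere on the unit circle. There, one factor has modulus $|G-\tilde G|$, and the other 63 have modulus at most $6N^p$.

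It remains to prove (13). All asymptotics below are as $\zeta\to0^+$. Reflection exchanges $A$ with $B$ and preserves $G$, so we may assume that $A\ge B$ and $\tilde A\ge\tilde B$ for small $\zeta$. The hypothesis $|P|=|\tilde P|$ says that

$$
(1+\zeta^D)(A+B-\tilde A-\tilde B)=-(W-\tilde W). \tag{14}
$$

Let $d<D$ be the lowest exponent at which $(A,B)$ and $(\tilde A,\tilde B)$ differ. The right side of (14) is $O(\zeta^{d+1})$. After possibly exchanging the trains, we therefore have $A-\tilde A\sim\zeta^d$ and $B-\tilde B\sim-\zeta^d$. Thus $\zeta^d$ occurs in $\tilde B$ but not in $\tilde A$. Since $\tilde A\ge\tilde B$, there is a $\kappa<d$ with $A-B\sim\tilde A-\tilde B\sim\zeta^\kappa$. Combining (14) with

$$
W-\tilde W=(A-\tilde A)(B-\tilde A)+\tilde A(A+B-\tilde A-\tilde B),
$$

we obtain

$$
W-\tilde W\sim-\zeta^{\kappa+d},\quad X-\tilde X\sim\zeta^d,\quad Y-\tilde Y\sim-\zeta^d,\quad X-Y\sim\zeta^\kappa.
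$$

Equation (14) also gives $X+Y-\tilde X-\tilde Y=W-\tilde W$.

Let $a$ and $b$ be the lowest exponents in $\tilde A$ and $\tilde B$. Then $1\le a\le b\le d$ and $a\le\kappa$, with $a=\kappa$ exactly when $a<b$. We have $X\sim\tilde X\sim\zeta^a$. The leading terms are as follows, where the last two rows require $b<d$.

| | matched | unmatched |
|---|---|---|
| $E_X$ | $\pm q\zeta^{(q-1)a+d}$ | $\pm2\zeta^{qa}$ |
| $E_Y$ | $\pm q\zeta^{(q-1)b+d}$ | $\pm2\zeta^{qb}$ |
| $E_W$ | $\pm q\zeta^{(q-1)(a+b)+\kappa+d}$ | $\pm2\zeta^{q(a+b)}$ |

Recall that $q\ne1$, and that $q$ is half an odd integer whenever an unmatched term occurs.

**Case $b=d$.** Here $\tilde Y\sim\zeta^d$, while $Y,W,\tilde W$ are $o(\zeta^d)$. So $E_Y+E_W$ has leading coefficient $\pm1$ and cannot cancel $E_X$.

**Case $a<b<d$.** If $E_X$ is unmatched, it dominates the other terms. If $E_X$ is matched and $E_Y$ is not, then $E_Y+E_W$ has leading coefficient $\pm2$ and cannot cancel $E_X$. If both are matched, their orders differ. Then $E_X+E_Y$ has leading coefficient $\pm q$ and order at most $(q-1)b+d$. The term $E_W$ either has leading coefficient $\pm2$ with $q\neq2$, or has the larger order $(q-1)b+d+qa$.

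**Case $a=b$.** If $\epsilon_X+\epsilon_Y\ne\tilde\epsilon_X+\tilde\epsilon_Y$, then $E_X+E_Y$ has order $qa$ and dominates $E_W$. If both of these sums are zero, then

$$
E_X+E_Y=\pm\big[(X^q-Y^q)\pm(\tilde X^q-\tilde Y^q)\big].
$$

For either inner sign, the leading coefficient is $\pm2q$, which differs from $\pm q$ and $\pm2$.

In the remaining situation, all four signs agree. The mean value theorem gives $X_*$ between $X$ and $\tilde X$, and $Y_*$ between $Y$ and $\tilde Y$, such that

$$
\pm(E_X+E_Y)=q(X-\tilde X)(X_*^{q-1}-Y_*^{q-1})+qY_*^{q-1}(W-\tilde W).
$$

Since $X_*\sim Y_*\sim\zeta^a$ and $X_*-Y_*\sim\zeta^\kappa$, the right side is asymptotic to $q(q-1)\zeta^{(q-2)a+\kappa+d}$. A matched $E_W$ has larger order. An unmatched $E_W$ cannot cancel it, because $q(q-1)$ is then not an integer. This proves (13). ∎

*The proof of Lemma 4.* Write $\sum\nu_nw(t-\varepsilon n)=w(t)Z$, where

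$$
Z=\sum_n\nu_n\exp(\varepsilon tn-\varepsilon^2n^2/2).
$$

For complex $|\varepsilon|\le1/H$, put $y=|\varepsilon|H(1+|t|)$. Then $|Z-1|\le e^y-1$. The same bound holds for the function $Z^*$ formed from the conjugates $\bar\nu_n$. So $Z^{p/2}(Z^*)^{p/2}$ is a bounded holomorphic extension of $|Z|^p$ to the disc $y\le1/3$.

By Cauchy's estimates, its $j$-th Taylor term is $O(y^j)$, and its remainder after degree four is $O(y^5)$ when $y\le1/6$. For real $0<\varepsilon\le1/H$ with $y>1/6$, we use $|Z|^p\le e^{p(1+|t|)}$ instead. In both ranges, the remainder is $O(y^5e^{p|t|})$. Integrating against $w^p$ gives an expansion of degree four with error $O((\varepsilon H)^5)$.

The coefficient of $\varepsilon^j$ is a universal polynomial in the $\lambda_i$ and $\theta_i$. It is homogeneous of weight $j$ when $\lambda_i$ and $\theta_i$ have weight $i$. As $\nu$ ranges over finitely supported sequences, these parameters take arbitrary real values for $i\le4$.

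The integral is unchanged by integer translations of $\nu$, which alter only $\theta_1$. It is also unchanged by $\nu_n\mapsto\bar\nu_{-n}$, which fixes every $\lambda_i$ and negates every $\theta_i$. Thus the coefficients are independent of $\theta_1$ and even in $(\theta_2,\theta_3,\theta_4)$. The only monomial of weight at most four that can involve the phase is therefore $\theta_2^2$.

To find its coefficient, set the other seven parameters to zero. The first four moments of $\nu$ are then $0,-i\theta_2,0,-3\theta_2^2$. For fixed $t$,

$$
wZ=w-\tfrac i2\theta_2\varepsilon^2w''-\tfrac18\theta_2^2\varepsilon^4w^{(4)}+O(\varepsilon^5).
$$

Since $w''=(t^2-1)w$ and $w^{(4)}=(t^4-6t^2+3)w$, we find that

$$
|Z|^p=1+\tfrac p4\theta_2^2\varepsilon^4(2t^2-1)+O(\varepsilon^5).
$$

The identity $\int t^2w^p=\|w\|_p^p/p$ gives the stated coefficient. ∎

## VII. Consequences for Signal Synthesis

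In [2], spike trains are synthesized by matching coefficients in the least squares sense. Our results determine how accurate the coefficients must be for this to work on all of $\mathcal X_N$.

For the indicator window and integer $p\ne2$, the polynomials used in the proof of Theorem 3 have degree less than $64pN$ once negative powers are cleared. The discrete Parseval identity therefore allows us to restrict that proof to

$$
s\in\{1,\dots,N+1\},\qquad \xi\in\Big\{\frac{2\pi j}{64pN}:0\le j<64pN\Big\}.
$$

This is a fixed bank of $O(N^2)$ filters with margin $N^{-C}$. If its coefficients are stored to a suitable $O(\log N)$ binary places, then every least squares minimizer over $\mathcal X_N$ is equivalent to the true signal. For wavelet networks of depth $m\le c\log N$, errors of size $N^{-N^{c/m}}$ can make two inequivalent trains produce identical data. No reconstruction method can then succeed on both, however many coefficients are kept.

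We have not optimized the exponents, and two questions remain open. First, the networks in Theorem 2 use low-pass filters and nonlinearities designed for the pair. We do not know whether Mallat's transform, with a fixed wavelet and the modulus, reaches a polynomial margin at any depth. Second, Theorem 1 concerns cascades with one scale per layer, as in scattering. It does not cover architectures that feed widely separated scales into the same nonlinearity.
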